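# Hierarchical Clustering via Level Surfaces in High Dimensions: A Threshold at q = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=\{p_1,\dots,p_n\}\subset\mathbb R^d$ and $f(z)=\sum_i|z-p_i|_q^{-\alpha}$, where $q>1$ and $\alpha>0$ are fixed rationals and $d$ is part of the input. The level surfaces of $f$ define a hierarchical clustering of $A$. We determine for which $q$ the levels at which clusters merge can be approximated in fully polynomial time. For $1<q\le2$ they can be found to relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The same holds for every efficiently computable norm that is 2-uniformly convex with a fixed constant. For $q=2$ the time is polynomial in the input length and $\log(1/\varepsilon)$. For $q>2$, attaining relative error $1/n$ is PSPACE-hard. The threshold is also geometric: a path within a factor $1-1/n$ of highest needs only polynomially many segments when $1<q\le2$, and may need $2^{n^{\Omega(1)}}$ segments when $q>2$.

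## 1. Introduction

### 1.1. Clustering by Level Surfaces

One way to define a cluster, going back at least to Hartigan [10], is as a connected region in which a density exceeds a threshold. As the threshold falls the regions merge, and a hierarchy results. Holley, Malitz, and Malitz [11] studied the computation of this hierarchy when the density is the total luminosity of light sources placed at the data points, with distance measured in the $L_q$ norm. For $q=1$ they used convexity to move highest paths onto the edges of a grid with at most $n^d$ vertices. For $q>1$ they had nothing better than a search of a fine grid, and their last open problem asks for a provably better method when $q=2$. Both of their methods are exponential in the dimension.

The purpose of this paper is to decide, for inverse-power attenuation and every rational $q>1$, whether high dimension is a real obstacle. For $1<q\le2$ it is not. A path between two data points can be moved, without being lowered, into a union of small balls whose number is polynomial and independent of $d$. This gives a fully polynomial approximation scheme for the hierarchy. In the Euclidean case we compute $b$ bits of every merge level in time polynomial in the input length and $b$. For $q>2$ the luminosity can form a maze of exponential length, and there is no fully polynomial scheme unless $\mathrm P=\mathrm{PSPACE}$.

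Our algorithms approximate merge levels and do not decide whether two of them are exactly equal. Their exponents are large, and we make no claim that they are practical. The case $q=1$ is not considered here.

### 1.2. Earlier Work

Most algorithmic work in high dimensions concerns Euclidean kernel density estimates, and often only their highest point. Lee et al. [12] and Luo, Musco, and Widdershoven [13] approximate that point by random projection, in time quasi-polynomial in $n$ and exponential in a power of $1/\varepsilon$. Shenmaier [17] constructs a set of candidate centers that approximates the distances from any point of Euclidean space to the data. Its size is polynomial in $n$, with an exponent that grows as $\varepsilon$ decreases.

Superlevel sets are studied through coresets and the kernel distance by Phillips, Wang, and Zheng [14]. Closest to our method, Carlsson and Carlsson [5] show that one step of the mean shift map induces a homotopy equivalence from a superlevel set of a Gaussian density estimate to a subset of the convex hull of the data. None of these works gives a fully polynomial bound for the hierarchy.

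We borrow several ideas. The ascent property of mean shift is classical [6]. Lemma 3.2 is the stability argument for strongly convex minimization from learning theory [4, 16]. Iterating a covering estimate is the usual way to show that an attractor has finite dimension [7]. Section 5 combines a Lyapunov–Schmidt reduction with polynomial approximation, and the latter was used in low dimensions in [12]. Section 6 uses the fact that, for $q>2$, quadratic maximization under an $L_q$ constraint can force sign vectors, as in hardness proofs for matrix norms [3].

Section 2 states the results and outlines the method. Section 3 proves the covering theorems, and Section 4 turns them into an algorithm. Section 5 obtains high precision for Euclidean light sources. Section 6 treats $q>2$, and Section 7 lists open problems.

## 2. Results and Method Description

Fix a rational $\alpha>0$. Constants in $O(\cdot)$ may depend on $\alpha$, and in Section 6 on $q$, but never on $n$ or $d$. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with closed balls $B(c,r)$. For a set $A$ of $n\ge2$ distinct points, the *combined luminosity* is
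$$f(z)=\sum_{i=1}^n\|z-p_i\|^{-\alpha},$$
with $f=+\infty$ on $A$. The components of $\{f\ge t\}$ partition $A$ into the clusters at threshold $t$. For the $L_q$ norm this is the hierarchy $HC(A;q,h)$ of [11], with $h(y)=y^{-\alpha}$.

The *altitude* of a path is the minimum of $f$ along it. The *merge level* $m(p,p')$ of two distinct data points is the supremum of the altitudes of the paths joining them. The two points share a cluster when $t<m(p,p')$ and are separated when $t>m(p,p')$.

To *estimate $m$ to relative error $\varepsilon$* is to compute a number between $(1-\varepsilon)m$ and $m$. Since $m(p,p'')\ge\min\{m(p,p'),m(p',p'')\}$, a maximum spanning tree of the estimates gives a dendrogram whose merge levels obey the same bounds.

Let $0<\kappa\le1$. A function $\Phi$ is *$\kappa$-strongly convex* if $s\mapsto\Phi(x+sv)-\kappa s^2\|v\|^2$ is convex for all $x,v$. Call the norm *$\kappa$-convex* if its square is $\kappa$-strongly convex. This is 2-uniform convexity with constant $\kappa$. For $1<q\le2$, the $L_q$ norm and the Schatten $q$-norm satisfy
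$$\tfrac12\|x+y\|^2+\tfrac12\|x-y\|^2\ge\|x\|^2+(q-1)\|y\|^2$$
in every dimension [1], so they are $(q-1)$-convex.

In algorithmic statements the data are rational and time is counted in bit operations. A family of norms is *efficiently computable* if it can be evaluated to $b$ bits in time polynomial in $b$ and the length of the argument, and is within a factor $d^{O(1)}$ of the Euclidean norm.

**Theorem 2.1.** *There is an exponent $C=O(\kappa^{-2})$ such that the following hold for every $\kappa$-convex norm, in every dimension, and for $0<\varepsilon\le1/2$.*

*(a) Any two data points $p,p'$ are joined by a polygonal path with at most $(n/\varepsilon)^C$ segments and altitude at least $(1-\varepsilon)m(p,p')$.*

*(b) If the norm is efficiently computable, a deterministic algorithm estimates all merge levels to relative error $\varepsilon$ in time $(n/\varepsilon)^C$ times a polynomial in the input length.*

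**Theorem 2.2.** *For the Euclidean norm, a deterministic algorithm estimates all merge levels to relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Theorem 2.3.** *Fix a rational $q>2$ and use the $L_q$ norm.*

*(a) Estimating the merge level of two given data points to relative error $1/n$ is PSPACE-hard, even for integer coordinates of magnitude $n^{O(1)}$.*

*(b) For arbitrarily large $n$ there are such data sets, with $d\le n$, containing points $p,p'$ for which every polygonal path of altitude at least $(1-1/n)m(p,p')$ from $p$ to $p'$ has $2^{n^{\Omega(1)}}$ segments.*

The method for the upper bounds is as follows. We cover a superlevel set by polynomially many convex cells. On each cell a mean shift map deforms paths without lowering them. The essential fact is that this map sends any ball into a bounded number of balls of half the radius, whatever the dimension. Hence $O(\log(n/\eta))$ iterations compress a whole cell into polynomially many balls of radius $\eta$.

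In the Euclidean case we stop at a constant radius. On each remaining ball away from the data, $f$ is concave in all but a bounded number of directions, and we solve the problem there by algebraic methods.

## 3. Convex Norms, Mean Shift, and Highest Paths

Throughout this section the norm is $\kappa$-convex. If $y$ minimizes a $\kappa$-strongly convex function $\Phi$ on a convex set $K$, then
$$\Phi(z)\ge\Phi(y)+\kappa\|z-y\|^2\qquad(z\in K).\tag{1}$$

For $r>0$, let $\phi_r(s)=s^{-\alpha/2}$ for $s\ge r^2$, and extend $\phi_r$ to $[0,r^2]$ by its tangent line at $r^2$. This function is convex and decreasing. Put
$$f_r(z)=\sum_i\phi_r(\|z-p_i\|^2).$$
Then $f\ge f_r\ge f_{r'}$ whenever $r\le r'$. If $\operatorname{dist}(z,A)\ge r$ then $f_r(z)=f(z)$, and otherwise $f_r(z)\ge r^{-\alpha}$.

A *cell* is a nonempty compact convex set $K$, together with a *scale* $r$ such that $\operatorname{diam}K\le8r$. Its *mean shift map* $T=T_K:K\to K$ is
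$$Tz=\arg\min_{y\in K}\sum_iw_i(z)\|y-p_i\|^2,\qquad w_i(z)=\max(r,\|z-p_i\|)^{-\alpha-2}.$$
The minimizer is unique by (1). Since the objective is jointly continuous and $K$ is compact, $T$ is continuous.

**Lemma 3.1.** *For $z\in K$, we have $f_r\ge f_r(z)$ on the segment from $z$ to $Tz$.*

*Proof.* By the convexity of $\phi_r$,
$$f_r(y)\ge f_r(z)-\frac\alpha2\sum_iw_i(z)\bigl(\|y-p_i\|^2-\|z-p_i\|^2\bigr).$$
The right side is concave in $y$, equals $f_r(z)$ at $y=z$, and is maximized over $K$ at $y=Tz$. $\square$

**Lemma 3.2.** *Let $\Phi_0$ be $\kappa$-strongly convex, and let $\ell_0,\dots,\ell_n$ be convex functions that are $\Lambda$-Lipschitz on $K$. For $I=(i_1,\dots,i_k)\in\{0,\dots,n\}^k$, let $y_I$ minimize $\Phi_I=\Phi_0+\frac1k\sum_j\ell_{i_j}$ on $K$. For a probability vector $\pi$, let $y^*$ minimize $\Phi=\Phi_0+\sum_i\pi_i\ell_i$ on $K$. If the entries of $I$ are drawn independently from $\pi$, then*
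$$\mathbb E\|y_I-y^*\|^2\le\frac{\Lambda^2}{\kappa^2k}.$$

*Proof.* Suppose $I$ and $I'$ differ in one entry. Adding (1) for $\Phi_I$ and for $\Phi_{I'}$ gives
$$2\kappa\|y_I-y_{I'}\|^2\le\frac{2\Lambda}k\|y_I-y_{I'}\|,$$
so $\|y_I-y_{I'}\|\le\Lambda/(\kappa k)$.

Let $i'$ be a further independent sample, and let $I'$ be $I$ with $i_j$ replaced by $i'$. Then
$$\mathbb E\,\ell_{i'}(y_I)\le\mathbb E\,\ell_{i'}(y_{I'})+\frac{\Lambda^2}{\kappa k}=\mathbb E\,\ell_{i_j}(y_I)+\frac{\Lambda^2}{\kappa k}.$$
Averaging over $j$ gives
$$\mathbb E\,\Phi(y_I)-\frac{\Lambda^2}{\kappa k}\le\mathbb E\,\Phi_I(y_I)\le\mathbb E\,\Phi_I(y^*)=\Phi(y^*).$$
Now apply (1) to $\Phi$. $\square$

**Theorem 3.1.** *There is a number $N_0=2^{O(\kappa^{-2})}$ with the following property. For every cell $K$ of scale $r$, every $c\in K$, and $0<\delta\le8r$, the set $T(K\cap B(c,\delta))$ is covered by $N_0$ balls of radius $\delta/2$ centered in $K$.*

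*Proof.* Rescale so that $r=1$. Put
$$\rho_i(z)=\max(1,\|z-p_i\|),\qquad \rho_i=\rho_i(c),\qquad u_i=(\rho_i+\delta)^{-\alpha-2}.$$
Let $z\in K\cap B(c,\delta)$. Then $|\rho_i(z)-\rho_i|\le\delta\le8$, and so $\rho_i\le9\rho_i(z)$. Hence
$$1\le\frac{w_i(z)}{u_i}\le\Bigl(1+\frac{2\delta}{\rho_i(z)}\Bigr)^{\alpha+2}\le1+\frac{a\delta}{\rho_i},$$
where $a$ depends only on $\alpha$. Write $w_i(z)=u_i(1+\theta_ia\delta/\rho_i)$ with $0\le\theta_i\le1$.

Let $\mu_i=u_i/\sum_ju_j$, and define
$$\Phi_0(y)=\sum_i\mu_i\|y-p_i\|^2,\qquad \ell_0=0,\qquad \ell_i(y)=\frac{a\delta}{\rho_i}\|y-p_i\|^2 .$$
The function $\Phi_0$ is $\kappa$-strongly convex. On $K$ we have $\|y-p_i\|\le9\rho_i$, so each $\ell_i$ is $18a\delta$-Lipschitz there. These functions, and hence the points $y_I$ of Lemma 3.2, do not depend on $z$.

The point $Tz$ minimizes $\Phi_0+\sum_i\pi_i\ell_i$, where $\pi_i=\mu_i\theta_i$ for $i\ge1$ and $\pi_0=1-\sum_{i\ge1}\pi_i$. By Lemma 3.2 and Markov's inequality, there is a $k=O(\kappa^{-2})$ for which $\|y_I-Tz\|\le\delta/80$ with probability at least $1/2$ under $\pi^k$.

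Now let $\nu_0=1/2$ and $\nu_i=\mu_i/2$. The distribution $\nu$ does not depend on $z$, and $\nu_i\ge\pi_i/2$ for every $i$. Therefore
$$\nu^k\{I:\|y_I-Tz\|\le\delta/80\}\ge2^{-k-1}\qquad\text{for every }z\in K\cap B(c,\delta).\tag{2}$$
Image points more than $\delta/2$ apart give disjoint events in (2). A maximal family of such points has at most $2^{k+1}$ members, and it supplies the centers. We set $N_0=2^{k+2}$ to leave room for Section 4. $\square$

Iterating the theorem shows that
$$T^l(K\cap B(c,\delta))\text{ is covered by }N_0^{\,l}\text{ balls of radius }2^{-l}\delta\text{ centered in }K.\tag{3}$$

We next combine the cells. Scaling the data by a power of two brings any threshold into $[2^{-\alpha},1]$.

**Theorem 3.2.** *For $0<\eta<1$ there is a set $V\supseteq A$ of at most $(2n/\eta)^{O(\kappa^{-2})}$ points with the following property. Let $2^{-\alpha}\le t\le1$. If two data points are joined by a path of altitude at least $t$, then they are joined by such a path lying within distance $\eta$ of $V$.*

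*Proof.* Let $p$ range over $A$, and $r$ over the powers of two in $[1,2n^{1/\alpha}]$. Define open *zones*
$$Z(p,1)=\{z:\|z-p\|<3\},$$
$$Z(p,r)=\{z:\|z-p\|<3r,\ \operatorname{dist}(z,A)>r\}\qquad(r\ge2).$$
If $f(z)\ge t$, then $\operatorname{dist}(z,A)\le2n^{1/\alpha}$. This distance is either at most $2$ or lies in $(r,2r]$ for one of our scales $r\ge2$. Thus the zones cover $\{f\ge t\}$. Moreover,
$$z\in Z(p,r)\text{ and }f(z)\ge t\quad\Longrightarrow\quad f_r(z)\ge t,\tag{4}$$
because either $f_r(z)=f(z)$, or else $r=1$ and $f_1(z)\ge1$.

Associate with $Z(p,r)$ the *main cell* $B(p,4r)$, of scale $r$. Whenever two zones meet, form the *overlap cell* $K\cap K'$ of their main cells, and give it the larger of the two scales.

Choose $L=O(\log(2n/\eta))$ with $16n^{1/\alpha}2^{-L}\le\eta/4$. By (3) with $\delta=8r$, every main or overlap cell $K$ has a subset $S_K$ of at most $N_0^L$ points such that $T_K^L(K)$ lies within $\eta/4$ of $S_K$.

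The *portals* of a main cell $K$ are its center and the points of all the sets $S_{K\cap K'}$. For every portal $s$ and $0\le l\le L$, use (3) to cover $T_K^l(K\cap B(s,\eta/4))$ by $N_0^{\,l}$ balls of radius at most $\eta/4$. Let $V_K$ consist of their centers together with $S_K$.

To form $V$, take each main cell $K$ and each segment between two points of $V_K$. Place points along the segment, including its ends, at spacing at most $\eta/2$. There are $O(n\log n)$ main cells, each of diameter at most $16n^{1/\alpha}$, so $V$ has the stated size.

Now consider a path from $p$ to $p'$ of altitude at least $t$. Cut it at points $z_0=p,z_1,\dots,z_J=p'$ so that the $j$th piece lies in a single zone, with main cell $K_j$ of scale $r_j$. By adding constant pieces, we may assume that the first zone is $Z(p,1)$ and the last is $Z(p',1)$. By (4), $f_{r_j}\ge t$ on the $j$th piece.

First we move the junctions. For $0<j<J$ put
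$$z_j^*=T_{K_j\cap K_{j+1}}^L\,z_j .$$
By (4) and Lemma 3.1, the polygon through the successive iterates lies in $K_j\cap K_{j+1}$ and has $f_{\max(r_j,r_{j+1})}\ge t$. Both $f_{r_j}$ and $f_{r_{j+1}}$ are therefore at least $t$ on it. Put $z_0^*=p$ and $z_J^*=p'$. We have obtained paths $P_j\subset K_j$ from $z_{j-1}^*$ to $z_j^*$ on which $f_{r_j}\ge t$. Each end of $P_j$ is within $\eta/4$ of a portal of $K_j$.

Next let $T=T_{K_j}$, and replace $P_j$ by three paths in succession:

1. the polygon $z_{j-1}^*,Tz_{j-1}^*,\dots,T^Lz_{j-1}^*$;
2. the path $T^L(P_j)$;
3. the polygon $T^Lz_j^*,\dots,Tz_j^*,z_j^*$.

By Lemma 3.1, $f\ge f_{r_j}\ge t$ on all three. The second lies within $\eta/4$ of $S_{K_j}$. Every segment of the other two has both ends within $\eta/4$ of $V_{K_j}$. It therefore lies within $\eta/4$ of a segment between points of $V_{K_j}$, and so within $\eta$ of $V$. $\square$

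## 4. Algorithm to Approximate the Hierarchy

**Lemma 4.1.** *For an efficiently computable $\kappa$-convex norm, a rational set $V$ as in Theorem 3.2 can be constructed deterministically in time $(2n/\eta)^{O(\kappa^{-2})}$ times a polynomial in the input length.*

*Proof.* Every comparison below has slack, so approximate evaluation suffices.

Form the overlap of $B(p,4r)$ and $B(p',4r')$ whenever $\|p-p'\|\le3(r+r')$, and only if $\|p-p'\|\le\frac72(r+r')$. This includes all the required overlaps, and the extra ones do no harm. Each overlap contains the ball of radius $1/2$ about $(r'p+rp')/(r+r')$.

An oracle-given convex function can be minimized to $b$ bits in polynomial time over a convex body with a weak membership oracle and known inner and outer balls [9, Theorem 4.3.13]. A slight contraction toward the center of the inner ball makes the output feasible, and (1) converts accuracy in value into accuracy in position. So, in the proof of Theorem 3.1, we can compute for each of the $(n+1)^k$ tuples $I$ a rational $\tilde y_I\in K$ within $\delta/80$ of $y_I$. A fixed polynomial number of bits suffices at every stage.

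Give $\tilde y_I$ the mass $\nu^k(I)$. Mark it whenever $B(\tilde y_I,\delta/20)$ has mass at least $2^{-k-1}$, and only if $B(\tilde y_I,\delta/10)$ has mass at least $2^{-k-2}$. Greedily select marked points more than $\delta/5$ apart until every marked point is within $\delta/4$ of a selected one. The balls of radius $\delta/10$ about the selected points are disjoint, so at most $N_0$ are selected.

By (2), $B(Tz,\delta/40)$ has mass at least $2^{-k-1}$. Every $\tilde y_I$ in this ball is thus marked, and $Tz$ is within $\delta/2$ of a selected point. This makes Theorem 3.1 constructive. The rest of the construction of $V$ is explicit. $\square$

*Proof of Theorem 2.1.* A *$(t,\varepsilon)$-test* accepts a pair $p,p'$ if $m(p,p')>t$ and rejects it if $m(p,p')<(1-\varepsilon)t$. Let $\sigma$ and $\Delta$ be the least and greatest distances between data points. Then
$$\Delta^{-\alpha}\le m(p,p')\le n(\sigma/2)^{-\alpha}.$$
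The lower bound comes from the straight segment. The upper bound holds because every path from $p$ to $p'$ crosses the sphere of radius $\sigma/2$ about $p$.

Bisection therefore estimates a merge level with a number of tests polynomial in the input length and $\log(1/\varepsilon)$. After scaling, rounding, and changing $\varepsilon$ by a constant factor, it is enough to test rational $t\in[2^{-\alpha},1]$.

For such $t$ we have $\{f\ge t\}=\{f_1\ge t\}$. Also $\log f_1$ is $\alpha$-Lipschitz, since $s\mapsto\log\phi_1(s^2)$ is. Take $V$ with $\eta=\varepsilon/(4\alpha+1)$, and form a graph as follows.

- Keep $v\in V$ whenever $f_1(v)\ge e^{-\alpha\eta}t$, and only if $f_1(v)\ge e^{-2\alpha\eta}t$.
- Join two kept points whenever their distance is at most $3\eta$, and only if it is at most $4\eta$.

Accept a pair if it is connected in this graph.

If $m(p,p')>t$, sample the path of Theorem 3.2 at steps of length at most $\eta$, and replace each sample by a nearest point of $V$. This gives a walk from $p$ to $p'$. Conversely, every point of an edge is within $2\eta$ of a kept point, so $f\ge e^{-4\alpha\eta}t\ge(1-\varepsilon)t$ along every edge. This proves (b).

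For (a), use the graph with $\varepsilon/2$ in place of $\varepsilon$ and with $t$ slightly below $m(p,p')$, and take a simple path in it. $\square$

## 5. High Precision for Euclidean Light Sources

In this section $|\cdot|$ denotes the Euclidean norm, and the Hermitian norm on $\mathbb C^d$.

We use the following consequence of cylindrical algebraic decomposition [15, 2]. Fix $k$. Given a rational polynomial $g$ in $k$ variables, one can find an algebraic point in each connected component of $\{\xi\in[-1,1]^k:g(\xi)\ge0\}$. One can also decide whether two rational points lie in the same component. The time is polynomial in the degree and the bit lengths, and the components are path connected.

**Lemma 5.1.** *There are rational constants $k_0$, $M\ge1$, and $\theta_0>0$, depending only on $\alpha$ and with $M\theta_0\le1/8$, such that the following holds. Let $c$ be a rational point with $\operatorname{dist}(c,A)\ge1/2$, and let $0<\theta\le\theta_0$ be rational. Then there are $k\le k_0$ and continuous maps*
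$$\Pi:B(c,\theta)\to[-1,1]^k,\qquad\Gamma:[-1,1]^k\to B(c,M\theta),$$
*with $\Pi$ rational and affine, such that $f\ge f(z)$ on the segment from $z$ to $\Gamma(\Pi z)$ for every $z\in B(c,\theta)$.*

*In time polynomial in the input length and $\log(1/\varepsilon)$, one can compute $\Pi$, evaluate $\Gamma$ to within $\varepsilon$, and compute a rational polynomial $g$ of degree $O(\log(n/\varepsilon))$ with $|g-f\circ\Gamma|\le\varepsilon$ on $[-1,1]^k$.*

*Proof.* Put $\rho_i=|c-p_i|$ and $W=\alpha\sum_i\rho_i^{-\alpha-2}$. Then $\nabla^2f(c)=W(H-I)$, where
$$H=\frac{\alpha(\alpha+2)}W\sum_i\rho_i^{-\alpha-4}(c-p_i)(c-p_i)^{\mathsf T}.$$
The matrix $H$ is positive semidefinite, and its trace is $\alpha+2$ in every dimension.

Let $\zeta\in\mathbb C^d$ with $|\zeta|\le1/8$, and put $v=c-p_i+\zeta$. Then
$$|v^{\mathsf T}v-\rho_i^2|\le\tfrac94\rho_i|\zeta|\le\tfrac9{16}\rho_i^2 .$$
So $(v^{\mathsf T}v)^{-\alpha/2}$ is holomorphic in $\zeta$ and is $O(1)$. Its Hessian is
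$$\alpha(\alpha+2)(v^{\mathsf T}v)^{-\alpha/2-2}vv^{\mathsf T}-\alpha(v^{\mathsf T}v)^{-\alpha/2-1}I,$$
which differs from its value at $\zeta=0$ by $O(\rho_i^{-\alpha-2}|\zeta|)$ in operator norm. Summing over $i$, we find a rational constant $\tau\le1/8$ such that
$$|f(c+\zeta)|=O(n),\qquad\bigl\|W^{-1}\nabla^2f(c+\zeta)-(H-I)\bigr\|_{\rm op}\le\tfrac18\qquad(|\zeta|\le\tau).\tag{5}$$

We now choose orthogonal rational vectors $e_1,\dots,e_k$ with lengths in $[1,2]$. Let $E$ be their span and $P$ the orthogonal projection onto $E^\perp$. Choose $e_1$ so that $W^{-1}\nabla f(c)$ is within $\theta$ of its span. Let $\tilde H$ be a rational symmetric matrix within $1/32$ of $H$.

As long as $\frac3{32}I-\tilde H$ is not positive semidefinite on $E^\perp$, symmetric elimination finds a rational vector $e\in E^\perp$ witnessing this, and we add it to the list. Each such vector has $e^{\mathsf T}He\ge|e|^2/16$. The trace of $H$ forces the process to stop with $k\le k_0:=1+\lceil16(\alpha+2)\rceil$. At that point
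$$|P\nabla f(c)|\le\theta W,\qquad\|PHP\|_{\rm op}\le\tfrac18.\tag{6}$$

Let $R=2^{k_0+1}$, choose an integer $M\ge4+8(\alpha+2)R\sqrt{k_0}$, and put $\theta_0=\tau/M$. For $\xi$ in the complex polydisc $|\xi_j|\le R$, let $x(\xi)=\theta\sum_j\xi_je_j$. Then $|x(\xi)|\le2R\sqrt{k_0}\,\theta\le M\theta/2$. On the ball $|y|\le M\theta/2$ in the complexification of $E^\perp$, consider
$$\Xi_\xi(y)=y+W^{-1}P\nabla f(c+x(\xi)+y).$$
By (5) and (6), this map has Lipschitz constant at most $1/4$, and
$$|\Xi_\xi(0)|\le\theta+(\alpha+2)|x(\xi)|\le M\theta/4 .$$
So it maps the ball into itself. Its iterates from $0$ converge geometrically, and uniformly in $\xi$, to a fixed point $Y(\xi)$. The function $Y$ is therefore holomorphic, is real for real $\xi$, and can be evaluated in the stated time.

Put $\Gamma(\xi)=c+x(\xi)+Y(\xi)$. For real $z\in B(c,\theta)$, define $\Pi z$ by
$$z=c+x(\Pi z)+y,\qquad y\in E^\perp .$$
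Then $\Pi z\in[-1,1]^k$ and $|y|\le\theta$. By (5) and (6), the function $y\mapsto f(c+x(\Pi z)+y)$ is concave on the real ball of radius $M\theta/2$ in $E^\perp$. It is stationary at $Y(\Pi z)$. This proves the assertion about the segment.

Finally, $f\circ\Gamma$ is holomorphic and $O(n)$ on the polydisc. By Cauchy's estimates, truncating its Taylor series at degree $D$ in each variable causes error $O(nR^{-D})$ on $[-1,1]^k$. Interpolation at $D+1$ equally spaced nodes has Lebesgue constant at most $\sum_j\binom Dj=2^D$. Hence the interpolant of $f\circ\Gamma$ on the product grid has error
$$O(n2^{kD}R^{-D})=O(n2^{-D}).$$
Take $D=O(\log(n/\varepsilon))$ to make this at most $\varepsilon/2$, and compute the grid values to within $\varepsilon2^{-kD-1}$. The interpolant of the computed values is the required $g$. $\square$

*Proof of Theorem 2.2.* As in Section 4, it suffices to test a rational $t\in[2^{-\alpha},1]$. We give a procedure that accepts if $m(p,p')>t$ and rejects if $m(p,p')<t-5\varepsilon$.

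Construct $V$ with the constant $\eta=\theta_0/(2M+3)$. This takes polynomial time. Call $c\in V$ *inner* if $\operatorname{dist}(c,A)<1/2$, and *outer* otherwise. If $c$ is inner, then $f\ge1\ge t$ throughout $B(c,\theta_0)$.

We first give each $c\in V$ a set $S(c)$ of rational *witnesses*. If $c$ is inner, let $S(c)=\{c\}$. If $c$ is outer, apply Lemma 5.1 with $\theta=\eta$, and find a point $\xi$ in each component of $\{g\ge t-\varepsilon\}$. On these components $f\circ\Gamma\ge t-2\varepsilon$. For each $\xi$, put into $S(c)$ a rational point $s\in B(c,2M\eta)$ so close to $\Gamma(\xi)$ that $f\ge t-3\varepsilon$ on the segment between them. Polynomial precision suffices, because $\Gamma$ is $O(1)$-Lipschitz by Cauchy's estimates and $f$ is $O(n)$-Lipschitz there.

Every witness has $f\ge t-3\varepsilon$. By Lemma 5.1 we also have the following.

$(*)$ *Every $z\in B(c,\eta)$ with $f(z)\ge t$ is joined to a point of $S(c)$ by a path in $B(c,2M\eta)$ of altitude at least $t-3\varepsilon$.*

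Now form a graph on all the witnesses. For each $c\in V$, consider each pair of witnesses $s,s'$ lying in $B(c,\theta_0)$. If $c$ is inner, join them. If $c$ is outer, apply Lemma 5.1 again, this time with $\theta=\theta_0$, and join them when $\Pi s$ and $\Pi s'$ lie in the same component of $\{g\ge t-4\varepsilon\}$. Data points are inner, so they are vertices. Accept a pair if it is connected. The whole construction takes time polynomial in the input length and $\log(1/\varepsilon)$.

Every edge gives a path of altitude at least $t-5\varepsilon$. For inner $c$ this is the straight segment. For outer $c$, go from $s$ to $\Gamma(\Pi s)$, follow the image under $\Gamma$ of a path in the component, and then go from $\Gamma(\Pi s')$ to $s'$. Thus accepted pairs have $m\ge t-5\varepsilon$.

Conversely, suppose $m(p,p')>t$. Cut the path of Theorem 3.2 at points $z_0=p,\dots,z_J=p'$ into pieces of diameter at most $\eta$. Choose $c_j\in V$ within $\eta$ of $z_j$, with $c_0=p$ and $c_J=p'$, and choose $s_j\in S(c_j)$ by $(*)$.

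The path from $s_j$ through $z_j$ and $z_{j+1}$ to $s_{j+1}$ has altitude at least $t-3\varepsilon$. It lies in $B(c_j,(2M+3)\eta)=B(c_j,\theta_0)$. If $c_j$ is outer, its image under the second map $\Pi$ lies in $\{g\ge t-4\varepsilon\}$. Whether $c_j$ is inner or outer, $s_j$ and $s_{j+1}$ are thus equal or adjacent, and the pair is accepted. $\square$

## 6. Hardness for q > 2

Fix a rational $q>2$. Near zero, $|s|^q$ is now flatter than any parabola. We use this to give every coordinate its own double well, and then let a Boolean formula control the passes between the wells.

### 6.1. A Model Landscape

A *not-all-equal formula* is a conjunction of clauses, each requiring that three given variables or constants do not all take the same value. Its *solution graph* is the subgraph of the cube $\{\pm1\}^N$ induced by its solutions.

Gopalan, Kolaitis, Maneva, and Papadimitriou [8, Theorems 2.9 and 2.10] prove that deciding whether two given solutions $u\ne v$ are connected in this graph is PSPACE-complete. They also prove that connected solutions can be at distance $2^{N^{\Omega(1)}}$.

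We may assume that no constants occur. Indeed, replace them by two new variables $x_T,x_F$ and add the clause $(x_T,x_T,x_F)$, which prevents either from changing. We may also assume that there are at most $N^3$ clauses. Below, "polynomial" means polynomial in $N$.

On the cube, $(1+\xi_a\xi_b+\xi_b\xi_c+\xi_a\xi_c)/4$ indicates that the clause $(a,b,c)$ is violated. So the number of violated clauses agrees there with a multilinear polynomial
$$E(\xi)=E_0+\tfrac14\sum_{a<b}J_{ab}\,\xi_a\xi_b ,$$
where the $J_{ab}$ are nonnegative integers of polynomial size.

Put $\beta=q/2-1$ and
$$U(s)=|s|^q-\tfrac q2s^2+\beta .$$
Then $U(\pm1)=0$, and $U\le U(0)=\beta$ on $[-1,1]$. The function $U$ is positive away from $\pm1$, grows like $|s|^q$, and has $U''(1)=q(q-2)>0$. Hence $U(s)\ge c_1(|s|-1)^2$ for a constant $0<c_1\le1$.

Fix $R\ge2$ with $U(R)\ge\beta+2$, and let $Q=[-R,R]^N$. Let $\Lambda\ge1$ be a polynomial bound for $|E|$ on $Q$ and for the Lipschitz constant of $E$ on $Q$ in the maximum norm. Define
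$$\Psi(\xi)=\sum_{j=1}^NU(\xi_j)+\lambda E(\xi),\qquad0<\lambda\le\lambda_0:=\frac{c_1}{128\Lambda^3}.$$

**Lemma 6.1.** *The function $\Psi$ has the following properties.*

*(a) $\Psi\le\beta$ along every edge of the solution graph.*

*(b) $\Psi\ge-1$ on $Q$, and $\Psi\ge\beta+1$ on $\partial Q$.*

*(c) Suppose $\xi\in Q$ has a zero coordinate and $\Psi(\xi)\le\beta+\lambda/4$. Then no other coordinate is zero, and the sign vectors of the two closed orthants containing $\xi$ are adjacent solutions.*

*Proof.* By multilinearity $E$ vanishes along an edge between two solutions, which gives (a). Part (b) follows from $\lambda\Lambda\le1$.

For (c), let $\xi_j=0$. Then
$$\sum_{i\ne j}U(\xi_i)+\lambda E(\xi)\le\lambda/4 .$$
Hence $E(\xi)\le1/4$. For $i\ne j$ we also get $U(\xi_i)\le2\lambda\Lambda$, and so $\bigl||\xi_i|-1\bigr|\le1/(8\Lambda)$. Thus $\xi$ is within $1/(8\Lambda)$ of the midpoint of a cube edge, and $E\le3/8$ at that midpoint. This value is the average of the nonnegative integer values of $E$ at the two ends, so both are zero. $\square$

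### 6.2. Realization by Light Sources

Let $\varphi(s)=s^{-\alpha/q}$, and fix an integer $k>(\alpha+q)/(q-1)$. Write points of $\mathbb R^{N+k}$ as $(x,y)$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $J=\max J_{ab}$. We begin with the following multiset of sources, where the integers $K$ and $M$ will be chosen below.

| Sources | Multiplicity of each |
|---|---|
| $(0,\omega)$, for $\omega\in\{\pm1\}^k$ | $M$ |
| $(\pm e_a,0)$ | $K$ |
| $(\pm(e_a+e_b),0)$, for $a<b$ | $J-J_{ab}$ |
| $(\pm(e_a-e_b),0)$, for $a<b$ | $J+J_{ab}$ |

Let $f_0$ be its combined luminosity.

**Lemma 6.2.** *There are a constant $\tau\le1/4$ and parameters $K,M,\delta,\gamma,\lambda,t_0$, with $\lambda\le\lambda_0$ and $R\delta\le\tau/\sqrt k$, such that for $\xi\in Q$ and $|y|_2\le\tau$,*
$$\bigl|f_0(\delta\xi,0)-t_0+\gamma\Psi(\xi)\bigr|\le\gamma\lambda/100,\tag{7}$$
$$f_0(\delta\xi,y)\le f_0(\delta\xi,0)-(\beta+2)\gamma\,|y|_2^2/\tau^2.\tag{8}$$
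*The numbers $K$, $M$, and $1/\delta$ are positive integers, and $\gamma,\lambda>0$. All of $K,M,1/\delta,1/\gamma,1/\lambda,|t_0|$ are polynomially bounded, and the parameters are computable in polynomial time.*

*Proof.* The first row of the table contributes $MF(y,|x|_q^q)$, where
$$F(y,s)=\sum_\omega\varphi\bigl(|y-\omega|_q^q+s\bigr).$$
This function is smooth near $(0,0)$ and even in $y$. With $a_0=-2^k\varphi'(k)>0$, its Hessian in $y$ at $(0,0)$ is
$$a_0q\Bigl(\frac{\alpha+q}k-(q-1)\Bigr)I,$$
which is negative definite. So there are constants $c_2>0$ and $0<\tau\le1/4$ such that, for $|y|_2\le\tau$ and $0\le s\le\tau$,
$$F(y,s)\le F(0,s)-c_2|y|_2^2,\qquad F(0,s)=F(0,0)-a_0s+O(s^2).\tag{9}$$

Let $G(x,y)$ be the contribution of the other sources, and let $n_1$ be their number. They all have $y=0$, so $G(x,y)\le G(x,0)$.

Put $q'=\min(q,3)$. Let $x=\delta\xi$ with $\xi\in Q$, where $\delta$ is small and $N\delta^{q'-2}\le1$. If $p\in\{0,\pm1\}^N$ has support $S$ of size $j\in\{1,2\}$, then
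$$|x-p|_q^q=j-q\langle p,x\rangle+\frac{q(q-1)}2\sum_{a\in S}x_a^2+O(N\delta^{q'}).$$
The two sources $(\pm p,0)$ together therefore contribute
$$2\varphi(j)+q(q-1)\varphi'(j)\sum_{a\in S}x_a^2+q^2\varphi''(j)\langle p,x\rangle^2+O(N\delta^{q'})$$
to $G(x,0)$. For $j=1$ the quadratic part is $\alpha(\alpha+1)x_a^2$. Put $a_1=q^2\varphi''(2)>0$ and $a_2=q(q-1)\varphi'(2)$. Summing over the table gives
$$G(\delta\xi,0)=G(0,0)+D\delta^2|\xi|_2^2-16a_1\delta^2\bigl(E(\xi)-E_0\bigr)+O(n_1N\delta^{q'}),\tag{10}$$
where
$$D=K\alpha(\alpha+1)+2J(N-1)(a_1+a_2).$$

Choose a polynomially bounded $K$ with $D\ge\max(1,8qa_1/\lambda_0)$. This fixes $n_1$ independently of $\delta$. Set
$$\lambda=\frac{8qa_1}D,\qquad\gamma=\frac{2D\delta^2}q,\qquad M=\Bigl\lceil\frac\gamma{a_0\delta^q}\Bigr\rceil .$$
By (9), provided that $N(R\delta)^q\le\tau$,
$$MF(0,|\delta\xi|_q^q)=MF(0,0)-\gamma|\xi|_q^q+O(N\delta^q+\gamma N^2\delta^q).$$
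Adding (10) and collecting the constant terms into $t_0$, we obtain
$$f_0(\delta\xi,0)=t_0-\gamma\Psi(\xi)+\gamma\cdot O(n_1N^2\delta^{q'-2}).$$

Since $q'>2$, a sufficiently large polynomial value of $1/\delta$ gives (7) and all the smallness conditions above. It also gives $c_2\tau^2\ge(\beta+2)a_0\delta^q$. Then $c_2M\ge(\beta+2)\gamma/\tau^2$, and (8) follows from (9). $\square$

*Proof of Theorem 2.3.* Let $\Omega=\delta Q\times\{|y|_2\le\tau\}$, and let $n_0$ be the size of the multiset. All its members are at distance at least $3/4$ from $\Omega$.

Replace each member by $H$ copies. Make all the copies distinct by shifting their first coordinates by different multiples of $\zeta/(Hn_0)$ in $[0,\zeta]$, where $\zeta\le1/4$ is the reciprocal of an integer. Add the two points
$$p=(\delta u,0),\qquad p'=(\delta v,0).$$
This is the data set $A$, with $n=Hn_0+2\ge N+k$.

On $\Omega$, the shifts change $f/H$ by $O(n_0\zeta)$. At distance at least $\delta$ from $p$ and $p'$, these two points contribute at most $2\delta^{-\alpha}/H$ to $f/H$. Put $t_1=t_0-\gamma\beta$. Choose polynomially bounded $1/\zeta$ and $H$ so that each of these two errors is at most $\gamma\lambda/100$, and so that $H\ge10|t_1|/(\gamma\lambda)$.

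Suppose first that $u$ and $v$ are connected in the solution graph. Follow the corresponding cube edges, scaled by $\delta$, with $y=0$. By Lemma 6.1(a) and (7),
$$m(p,p')\ge H(t_1-\gamma\lambda/50).$$
Since $n\ge H$, it follows that
$$(1-1/n)\,m(p,p')\ge H(t_1-\gamma\lambda/8).\tag{11}$$

Now consider any path from $p$ to $p'$ of altitude at least $H(t_1-\gamma\lambda/5)$. Let $(\delta\xi,y)\in\Omega$ be a point of the path that lies on $\partial\Omega$ or has some $\xi_j=0$. Such a point is at distance at least $\delta$ from $p$ and $p'$. By (7), (8), and the two error bounds,
$$\Psi(\xi)+(\beta+2)\frac{|y|_2^2}{\tau^2}\le\beta+\frac\lambda5+\frac{3\lambda}{100}<\beta+\frac\lambda4 .$$
By Lemma 6.1(b) the left side is at least $\beta+1$ on $\partial\Omega$. So the path never leaves $\Omega$.

Let $\Sigma$ be the set of sign vectors whose closed orthants meet the $\xi$-projection of the path. By Lemma 6.1(c), two of these orthants share a point of the projection only if their sign vectors are adjacent solutions. The projection is connected and is covered by these finitely many closed sets. Hence $\Sigma$ spans a connected subgraph of the solution graph, containing $u$ and $v$.

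If $u$ and $v$ are not connected, it follows that
$$m(p,p')\le H(t_1-\gamma\lambda/5).$$
Together with (11), this shows that an estimate to relative error $1/n$ decides connectivity. All coordinates have a common denominator of polynomial size, and clearing it multiplies all merge levels by the same factor. This proves (a).

For (b), take connected solutions $u,v$ at distance $2^{N^{\Omega(1)}}$. By (11), the argument above applies to every path of altitude at least $(1-1/n)m(p,p')$, and gives $|\Sigma|\ge2^{N^{\Omega(1)}}$. No point of the projected path has two zero coordinates, so each straight segment of it meets at most $2N$ closed orthants. Since $n$ is polynomial in $N$, a polygonal path needs $2^{n^{\Omega(1)}}$ segments. $\square$

## 7. Open Problems

1. For $1<q<2$, can merge levels be estimated in time polynomial in the input length and $\log(1/\varepsilon)$? The proof of Lemma 5.1 uses analyticity away from the data points, which fails for these norms.
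2. For $q=2$, what is the complexity of deciding whether two merge levels are exactly equal?
3. What is the best exponent in Theorem 2.1 as $q$ decreases to $1$? Our bound is $O((q-1)^{-2})$.
4. Is there a version of the Euclidean algorithm with exponents small enough to be used on real data?
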